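# Calibration via Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract—** Foster and Kakade showed that online ridge regression becomes calibrated against a finite set of test functions once its own prediction is included among the regressors. Their proof rests on a regret bound for ridge regression, whose standard proofs track an inverse matrix and a determinant. This note proves their theorem from scratch, for the same algorithm and with a smaller constant. We bound one integral from above and from below, each time by a scalar inequality followed by a reflection. The proof uses no matrices, and the only integral it evaluates is the one-dimensional Gaussian integral.

## I. Introduction

A forecaster announces $\widehat y_t\in[0,1]$ in each round $t$ and then sees a label $y_t\in[0,1]$, which an adversary may choose. Before forecasting, it is shown continuous *test functions* $f_{t,1},\dots,f_{t,d}:[0,1]\to[0,1]$. It wants its errors to be nearly uncorrelated with every test. For example, if $f_{t,i}$ indicates whether round $t$ belongs to some subsequence, then passing test $i$ means being nearly unbiased on that subsequence.

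[Foster and Kakade(2006)] achieve this by running ridge regression on the tests together with the forecast itself. Their main result (Theorem 3.3 there) is that, for every $i$,

$$
\left|\sum_{t=1}^T f_{t,i}(\widehat y_t)(\widehat y_t-y_t)\right|\le 2\sqrt{\tau_i(d+1)\ln(T+1)},\qquad \tau_i=1+\sum_{t=1}^T f_{t,i}^2(\widehat y_t)\le T+1. \tag{1}
$$

Their derivation is short because it quotes the regret bound of [Azoury and Warmuth(2001)], which does most of the work. The simplest proof of that bound known to us is in [Zhdanov and Vovk(2009)], and it is reused in [Qian et al.(2024)]. Section V compares that route with ours.

Short calibration proofs are available for other forecasters, such as the kernel method of [Vovk(2005)] and the exponential weights rule in [Lu et al.(2026)]. There is also a short general reduction in [Farina and Perdomo(2026)], which takes a regret bound as its input. These results do not by themselves give Equation 1 for ridge regression. We do share their guiding idea, that of *defensive forecasting* [Vovk et al.(2005)]: a suitable forecast makes a certain product nonpositive whatever the label is.

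Our proof integrates the exponentiated regret over all linear predictors, as in [Vovk(2001)] and [Kakade and Ng(2004)]. The usual exp-concavity argument does not control this integral, since linear predictions are unbounded. Clipping each of them before averaging changes the algorithm (see the discussion of Corollary 1 in [Zhdanov and Vovk(2009)]). We use instead the inequality

$$
e^{a-a^2/2}\le \frac{e^a}{\cosh a}=1+\tanh a\qquad(a\in\mathbb R). \tag{2}
$$

It says that $\cosh a\le e^{a^2/2}$, which follows by comparing power series, since $(2k)!\ge 2^kk!$. This is a familiar device for symmetrically distributed data; see Lemma 6.1 of [de la Peña(1999)] and Section 4 of [Vovk and Wang(2024)]. Our data are arbitrary, but *the ridge objective is symmetric about its minimizer*, and that is enough. We have not seen this observation used to analyze ridge regression.

Section II bounds the integral from above. Section III bounds it from below, which completes the proof. Section IV specializes to subsequences, and Section V lists the steps that have been removed.

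## II. Online Regression

Given inputs $x_t\in\mathbb R^n$ and labels $y_t\in[0,1]$, clipped ridge regression is defined by

$$
\theta_t=\operatorname*{argmin}_\theta\left\{\sum_{s<t}(\theta\cdot x_s-y_s)^2+\|\theta\|^2\right\},\qquad \widehat y_t=\operatorname{clip}(\theta_t\cdot x_t), \tag{3}
$$

where $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$. Write half of its penalized regret against $\theta$ as

$$
Q_t(\theta)=\frac12\left[\sum_{s\le t}(\widehat y_s-y_s)^2-\sum_{s\le t}(\theta\cdot x_s-y_s)^2-\|\theta\|^2\right].
$$

Unmarked integrals are over $\mathbb R^n$. Every integrand below has Gaussian decay, so all the integrals converge absolutely.

**Theorem 2.1:** Every sequence satisfying Equation 3 has $\int e^{Q_T}\le(2\pi)^{n/2}$.

*Proof:* Equality holds at $T=0$, so it suffices to show that round $t$ does not increase the integral. Define the affine function

$$
a(\theta)=(y_t-\widehat y_t)(\theta\cdot x_t-\widehat y_t).
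$$

Clipping ensures that $a(\theta_t)\le0$. Indeed, if the second factor is positive then $\widehat y_t=1\ge y_t$, and if it is negative then $\widehat y_t=0\le y_t$.

Since $|y_t-\widehat y_t|\le1$,

$$
Q_t-Q_{t-1}=a-\tfrac12(\theta\cdot x_t-\widehat y_t)^2\le a-\tfrac12a^2 .
$$

Equation 2 now gives

$$
\int e^{Q_t}\le\int e^{Q_{t-1}}+\int e^{Q_{t-1}}\tanh a .
$$

In the last integral, pair $\theta_t+v$ with $\theta_t-v$. The quadratic $Q_{t-1}$ is maximized at $\theta_t$, so it has the same value at both points. The two values of $a$ sum to $2a(\theta_t)\le0$. As $\tanh$ is odd and increasing, the two values of $\tanh a$ also have a nonpositive sum. Hence the last integral is at most $0$. ■

## III. Calibrating with Test Functions

### A. The Algorithm of Foster and Kakade

Put $f_{t,0}(p)=p$ and $f_t=(f_{t,0},\dots,f_{t,d})$, so that $n=d+1$.

> **Calibrated Regression.** In round $t$:
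>
> 1. Compute $\theta_t$ as in Equation 3, from the past inputs $x_s=f_s(\widehat y_s)$.
> 2. Announce any $\widehat y_t\in[0,1]$ satisfying $\widehat y_t=\operatorname{clip}(\theta_t\cdot f_t(\widehat y_t))$.

Step 2 has a solution, because the continuous function $p\mapsto\operatorname{clip}(\theta_t\cdot f_t(p))-p$ is nonnegative at $0$ and nonpositive at $1$. Whichever solution is chosen, Equation 3 holds with $x_t=f_t(\widehat y_t)$, so Theorem 2.1 applies.

### B. Convergence Rates

For $j=0,\dots,d$, let

$$
R_j=\sum_{t=1}^T x_{t,j}(y_t-\widehat y_t),\qquad \tau_j=1+\sum_{t=1}^T x_{t,j}^2 .
$$

Thus $|R_i|$ is the left side of Equation 1.

**Theorem 3.1:** For all labels in $[0,1]$, all continuous tests with values in $[0,1]$, all $T\ge1$ and all $i=1,\dots,d$, Calibrated Regression satisfies

$$
R_i^2\le\tau_i\left(1+\sum_{j=0}^d\ln\tau_j\right)\le2\tau_i(d+1)\ln(T+1).
$$

In particular, Equation 1 holds, even with $\sqrt2$ in place of $2$.

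*Proof:* Substitute $\theta=e_0+u$, where $e_0=(1,0,\dots,0)$. Since $e_0\cdot x_t=\widehat y_t$,

$$
\begin{aligned}
Q_T(e_0+u)&=\sum_{t=1}^T\left[(y_t-\widehat y_t)\,u\cdot x_t-\tfrac12(u\cdot x_t)^2\right]-\tfrac12\|e_0+u\|^2\\
&=\underbrace{-\tfrac12+R_iu_i-\tfrac12\sum_{j=0}^d\tau_ju_j^2}_{D(u)}\;+\;C(u),
\end{aligned}
$$

where $C$ is a linear combination of the monomials $u_j$ with $j\ne i$ and $u_ju_k$ with $j\ne k$. Each of these monomials is odd in some coordinate other than $u_i$, and $D$ is even in that coordinate. Hence $\int Ce^D=0$. Theorem 2.1 and the inequality $e^C\ge1+C$ give

$$
(2\pi)^{n/2}\;\ge\;\int e^{D+C}\;\ge\;\int e^D\;=\;\exp\left(\frac{R_i^2}{2\tau_i}-\frac12\right)\prod_{j=0}^d\sqrt{\frac{2\pi}{\tau_j}} .
$$

The last step applies $\int_{\mathbb R}e^{bv-\tau v^2/2}\,dv=e^{b^2/(2\tau)}\sqrt{2\pi/\tau}$ in each coordinate. Taking logarithms proves the first inequality. The second follows from $\tau_j\le T+1$ and $(d+1)\ln(T+1)\ge2\ln2>1$. ■

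## IV. Calibrating on Subsequences

Take $d$ subsequences, which may overlap, and let $f_{t,i}$ be identically $1$ or $0$ according to whether round $t$ belongs to the $i$th. Let $S_i\subseteq\{1,\dots,T\}$ be its set of rounds, and let $T_i=|S_i|$.

**Corollary 4.1:** With these tests, for every $i$,

$$
\left|\sum_{t\in S_i}(\widehat y_t-y_t)\right|\le\sqrt{(T_i+1)\left(1+\ln(T+1)+\sum_{j=1}^d\ln(T_j+1)\right)} .
$$

*Proof:* Apply Theorem 3.1 with $\tau_0\le T+1$ and $\tau_j=T_j+1$ for $j\ge1$. ■

This implies Corollary 4.1 of [Foster and Kakade(2006)].

## V. Where Did the Matrices Go?

Nothing in this section is needed for the proof. Let $A_t=I+\sum_{s\le t}x_sx_s^\top$ and $h_t=x_t^\top A_{t-1}^{-1}x_t$. Written out in full, with the regret bound proved as in [Zhdanov and Vovk(2009)], the earlier route to Equation 1 has five steps.

1. Starting from the closed form of $\theta_t$, establish the identity
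$$
\sum_{t=1}^T\frac{(\theta_t\cdot x_t-y_t)^2}{1+h_t}=\min_\theta\left\{\sum_{t=1}^T(\theta\cdot x_t-y_t)^2+\|\theta\|^2\right\}.
$$
This uses the predictive law of the Bayesian linear model and a multivariate Gaussian integral. Rank-one updates of $A_t^{-1}$ are an alternative.
2. Clip the predictions and remove the denominators, at a cost of $h_t/(1+h_t)\le\ln(1+h_t)$ per round.
3. Use the matrix determinant lemma to obtain $\prod_t(1+h_t)=\det A_T$.
4. Bound $\det A_T$ by Hadamard's inequality.
5. Insert the comparator $e_0+\beta e_i$ and optimize over $\beta$.

The reflection in Theorem 2.1 replaces Steps 1–3. Those steps calculate the effect of each round exactly and then add up the effects. For our integral only the sign of the change matters, and symmetry determines it without a formula for $\theta_t$.

Discarding $C$ in Theorem 3.1 replaces Steps 4 and 5, leaving only the square completed in the scalar Gaussian integral. This step is Jensen's inequality for a product Gaussian, a classical way to prove Hadamard's inequality, and [Kakade and Ng(2004)] use a related Gaussian comparison. Keeping the term $R_iu_i$ in $D$ makes it deliver the calibration error directly.

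The shorter argument loses nothing on the regression side. Since

$$
\int e^{Q_T}=(2\pi)^{n/2}\,e^{\max Q_T}\big/\sqrt{\det A_T},
$$

Theorem 2.1 is equivalent to $2\max Q_T\le\ln\det A_T$. This is the known log-determinant regret bound (Corollary 1 of [Zhdanov and Vovk(2009)], in its form for labels in $[0,1]$). Section II is therefore also a new proof of that bound.
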